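# Quasi-polynomial learning of shallow latent tree models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of learning a distribution generated by a tree of hidden variables arises throughout machine learning. Efficient algorithms typically require nonsingular transition matrices. Without this condition, the problem on deep trees is as hard as learning parity with noise. In this work we determine how the difficulty of the singular case depends on depth. For a given tree with $n$ leaves and height $h$, with $k$ hidden states and $b$ observed symbols, we learn every model to total variation error $\epsilon$ in time $\exp(\log^{O(h)}(nkb/\epsilon))$. No assumption is made on the parameters, and the guarantee extends to misspecified data in Hellinger distance. The algorithm repeats two steps at every node: (i) it roughly locates the distributions attached to the hidden states, and (ii) it builds a small linear space that nearly contains the square root of every mixture of them. The second step rests on a low-degree approximation theorem for posterior probabilities, which we derive from the switching lemma. Finally, we show that statistical query algorithms require complexity $\exp(\Omega(\log^{h+1}k))$, so the exponent of the logarithm must grow linearly with the height.

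## 1. Introduction

Observed variables often come in groups, and the groups in larger groups. A natural model gives each group a hidden state, conditional on which its subgroups are independent. Such models are known as hierarchical latent class models (Zhang, 2004) and as Markov models of evolution (Cryan et al., 2001). They also describe the sum-product networks (Poon and Domingos, 2011) whose product nodes split the variables according to a common tree.

In many of these settings the tree is part of the design and the transition matrices are unknown. There is little reason to expect the matrices to be nonsingular. Two types of respondents, for example, may behave identically on one part of a questionnaire, and a hidden variable with many states may have only binary children.

The theory of singular models has concentrated on two extremes. On a star, the model is a mixture of $k$ product distributions, which for binary observations can be learned in time $O_k((n/\epsilon)^{O(k^2)})$ (Chen and Moitra, 2019). On a long hidden path, learning is as hard as learning parity with noise (Mossel and Roch, 2006). This leaves a basic question: are singular models learnable whenever the tree is shallow?

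More formally, let $T$ be a rooted tree of height $h$ with $n\ge2$ leaves, in which every internal node has at least two children. Leaves take values in an alphabet $\Sigma$ of size $b\ge2$, and internal nodes take at most $k$ values. The value of the root is drawn from an arbitrary distribution. The value of every other node is drawn from an arbitrary distribution that depends on the value of its parent. We write $\mathcal F(T,k)$ for the resulting family of distributions of the leaves. If $P_{v,a}$ is the distribution of the leaves below $v$ when $v$ is in state $a$, then

$$
P_{v,a}=\bigotimes_{c\text{ child of }v}\Big(\sum_{a'}M_c(a,a')\,P_{c,a'}\Big), \tag{1}
$$

where $M_c$ is the transition matrix into $c$. Given $T$, $k$ and an i.i.d. sample of the leaves, the goal is to estimate their distribution.

Already at height two, expanding Equation 1 gives exponentially many product components, and we are not aware of a published subexponential-time algorithm for general $k$. We first state our result and reduce it to models whose hidden states all overlap the data. We then develop the algorithm, and finally prove the approximation theorem that carries it from one level of the tree to the next.

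## 2. Learnability and the pruned form

The parameters of a singular model are not identifiable, so we compare distributions directly. For nonnegative functions on a finite set, let

$$
\rho(P,Q)=\sum_y\sqrt{P(y)Q(y)}.
$$

For distributions, let $H^2(P,Q)=1-\rho(P,Q)=\frac12\|\sqrt P-\sqrt Q\|^2$, where the norm is Euclidean. The total variation distance is at most $\sqrt2\,H$, and $\rho$ does not decrease under marginalization. The data distribution is denoted by $\nu$, and its marginal on the leaves below $v$ by $\nu_v$. Table 1 collects the notation.

**Table 1:** Notation.

| Symbol | Meaning |
|---|---|
| $n,h,k,b$ | Number of leaves, height, number of hidden states, alphabet size |
| $\nu,\ \nu_v$ | Data distribution and its marginal below $v$ |
| $P_{v,a}$ | Distribution below $v$ given state $a$ |
| $\rho,\ H^2$ | Hellinger affinity and squared Hellinger distance |
| $V_v$ | Linear space computed for node $v$ |
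| $\Delta(P,e)$ | Discrepancy between a product distribution $P$ and a center $e$ |
| $W_d(E)$ | Span of the tensors that differ from a center in $E$ in at most $d$ factors |

A state that is almost never seen in the data cannot be located. The following form excludes such states.

**Definition 1 (Pruned form).** A model is *$\alpha$-pruned* for $\nu$ if $\rho(\nu_v,P_{v,a})\ge\alpha$ for every internal node $v$ and each of its states $a$.

**Lemma 2.** *Let $\nu$ be any distribution, and let $P\in\mathcal F(T,k)$ satisfy $\rho(\nu,P)>\sqrt{2nk\alpha}$. Then some $\bar P\in\mathcal F(T,k)$ has an $\alpha$-pruned model and satisfies $\rho(\nu,\bar P)\ge\rho(\nu,P)-\sqrt{2nk\alpha}$.*

*Proof.* Let $\pi(z,y)$ be the joint distribution of the hidden states $z$ and the leaves $y$. Put $r=\nu/P$ on the support of $P$, and $\sigma(z,y)=\pi(z,y)\min\{1,r(y)\}$.

Initially all states are allowed, and a configuration is allowed if all its states are. While there is an allowed state $(v,a)$ for which the allowed configurations with $z_v=a$ have $\sigma$-mass below $\alpha$, forbid that state. There are fewer than $n$ internal nodes, so the total $\sigma$-mass removed is at most $nk\alpha$.

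Let $\pi'$ be the restriction of $\pi$ to the configurations that remain allowed, and let $P'$ be its marginal on the leaves. By Cauchy–Schwarz,

$$
\rho(\nu,P)-\rho(\nu,P')\le\sum_y(P-P')\sqrt r\le\Big(\sum_y(P-P')\min\{1,r\}\Big)^{1/2}\Big(\sum_yP\max\{1,r\}\Big)^{1/2}\le\sqrt{2nk\alpha}.
$$

In particular, $\pi'\ne0$. Its normalization $\bar\pi\ge\pi'$ factorizes over the edges of $T$. It is therefore a model on the remaining states, with leaf distribution $\bar P\ge P'$.

Now fix a remaining state $(v,a)$. Restrict $\sigma$ to the allowed configurations with $z_v=a$, and take the marginal on the leaves below $v$. This measure has mass at least $\alpha$, and is bounded pointwise by both $\nu_v$ and $\bar P_{v,a}$. Hence $\rho(\nu_v,\bar P_{v,a})\ge\alpha$. ∎

We can now state the main theorem. Running time counts arithmetic operations, comparisons and square roots of real numbers, and tosses of biased coins. A *statistical query* of tolerance $\tau$ returns the mean of a chosen function $\Sigma^n\to[-1,1]$ to within $\tau$.

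**Theorem 3.** *The following hold.*

1. *Let $\epsilon,\delta\in(0,\frac12]$ and $L=\log\frac{nkb}{\epsilon\delta}$. There is an algorithm that, given $T,k,\epsilon,\delta$ and samples from an arbitrary distribution $\nu$ on $\Sigma^n$, runs in time $\exp(L^{Ch})$, where $C$ is an absolute constant. With probability at least $1-\delta$, it returns a distribution $F$ with*
$$
H^2(\nu,F)\le2\min_{P\in\mathcal F(T,k)}H^2(\nu,P)+\epsilon^2/2 .
$$
*The distribution $F$ can be evaluated and sampled within the same time bound. In particular, if $\nu\in\mathcal F(T,k)$, the total variation error is at most $\epsilon$.*

2. *Let $k=2^t$ with $t\ge4$, let $b=2$, and let $T$ be the complete $k$-ary tree of height $h$. An algorithm that learns $\mathcal F(T,k)$ to total variation error below $1/4$ with probability $2/3$, using statistical queries of tolerance $\tau$, must make at least $\frac12\tau^2\,2^{t^{h+1}/2}$ queries.*

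Thus, every fixed height admits quasi-polynomial learning, regardless of the ranks of the matrices, the separation of the states or the sizes of the probabilities. The algorithm uses the data only through means of bounded functions, so the two statements concern the same model of access. For the trees in Statement 2, with $h$ fixed and constant $\epsilon$ and $\delta$, the complexity lies between $\exp(\Omega(\log^{h+1}n))$ and $\exp(\log^{O(h)}n)$.

We prove Statement 2 here and Statement 1 in Section 3.

### 2.1 Proof of Statement 2

Select the root, and recursively select $t$ children of every selected internal node. This produces a set $S$ of $t^h$ leaves. Varying only the last level gives at least

$$
\binom kt^{t^{h-1}}\ge(k/t)^{t^h}\ge2^{t^{h+1}/2}
$$

different sets. Let $N_0$ be their number.

The state of a selected internal node is a vector in $\{-1,1\}^t$ that assigns a sign to each selected child. Assign the sign $+1$ to the root. A selected internal node draws its vector uniformly among those whose product equals its own sign. A selected leaf displays its sign, and all other leaves are independent and uniform. By induction on the height, the leaves have the distribution

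$$
D_S(y)=2^{-n}\Big(1+\prod_{i\in S}y_i\Big).
$$

Therefore $D_S\in\mathcal F(T,k)$. Distinct $D_S$ are at total variation distance $1/2$.

Let the oracle answer with the mean under the uniform distribution whenever this answer is valid. Fix the randomness of an algorithm that makes at most $Q$ queries, and consider the run in which all answers are uniform means. The mean of a query under $D_S$ differs from its uniform mean by its Fourier coefficient at $S$. By Parseval's identity, this run is the actual run for all but $Q/\tau^2$ of the sets $S$. Its output is correct for at most one $S$. Averaging over $S$ and the randomness gives $Q/\tau^2+1\ge2N_0/3$, and so $Q\ge\tau^2N_0/2$. ∎

## 3. Algorithm development

In this section we replace the estimation of parameters by the construction of linear spaces. For every node $v$, we compute a space $V_v$ of functions of the leaves below $v$. It will nearly contain $\sqrt{\sum_a\omega_aP_{v,a}}$ for every probability vector $\omega$. At a leaf we take $V_v=\mathbb R^\Sigma$.

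Consider a node whose children have spaces $V_1,\ldots,V_m$, and let $y_i$ denote the block of leaves below child $i$. A *center* is a tuple $e=(e_1,\ldots,e_m)$ of unit vectors $e_i\in V_i$. Its discrepancy from a product $P=\bigotimes_ip_i$ is

$$
\Delta(P,e)=\sum_i\big(1-\langle\sqrt{p_i},e_i\rangle^2\big).
$$

For a set $E$ of centers, define

$$
W_d(E)=\operatorname{span}\Big\{\bigotimes_ic_i:\ c_i\in V_i,\text{ and for some }e\in E,\ c_i=e_i\text{ for all but at most }d\text{ indices}\Big\}.
$$

Taking the exceptional factors from bases of the $V_i$ gives a spanning list of length at most

$$
|E|\Big(1+\sum_i\dim V_i\Big)^d. \tag{2}
$$

The same definitions apply to the first $j$ children. Theorem 7, proved in Section 4, shows that $W_d(E)$ is a suitable choice of $V_v$ once every state has a center of logarithmic discrepancy.

To find centers, we fit a density to the data. Let $\psi(y)$ be the vector of values at $y$ of an orthonormal basis of a space $W$. A *PSD model on $W$* is a function

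$$
F(y)=\psi(y)^\top M\psi(y),\qquad M\succeq0,\quad\operatorname{tr}M=1 .
$$

These functions are probability distributions and form a convex set. The procedure FIT of Lemma 5 approximately maximizes the likelihood over this set.

There is an apparent circularity, since fitting requires centers and the centers are obtained from a fit. We resolve it by adding the children one at a time. A new child increases the discrepancy by at most one. We then fit a density and read entirely new centers from its conditional distributions, so the discrepancy does not accumulate.

With $C_0$ the constant of Theorem 7, the parameters are

$$
\alpha=\frac{\epsilon^4}{128nk},\qquad\gamma=\frac{\alpha^2}8,\qquad\eta=\frac\gamma n,\qquad R=7+6\log\frac4{\alpha^2},
$$

$$
N=\Big\lceil\frac{16}{\alpha^4}\log\frac{6nk}\delta\Big\rceil,\qquad d=\Big\lceil C_0\Big(R+\log^{17}\frac{4nk}\eta\Big)\Big\rceil .
$$

**Algorithm 1.** Learning a latent tree model.

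1. Set $V_v=\mathbb R^\Sigma$ at every leaf.
2. For each internal node $v$, from the bottom up, with children $1,\ldots,m$:
   - Let $E_0$ contain only the empty tuple.
   - For $j=1,\ldots,m$:
     - (a) Append an arbitrary unit vector of $V_j$ to each center in $E_{j-1}$. Call the result $E'_j$.
     - (b) Run FIT with accuracy $\gamma$ on $W_d(E'_j)$, using the data in the first $j$ blocks. Call the result $F_j$.
     - (c) Draw $N$ points from $F_j$. For each point $y$ and each $i\le j$, compute $\tilde e_i\in V_i$ within $1/n$ of the projection of $\sqrt{F_j(\cdot\mid y_{<i})}$ onto $V_i$. Here $F_j(\cdot\mid y_{<i})$ is the conditional distribution of block $i$.
     - (d) Normalize these vectors, using any unit vector of $V_i$ if $\tilde e_i=0$. Let $E_j$ consist of the $N$ resulting centers.
   - Set $V_v=W_d(E_m)$.
3. Return the result of FIT with accuracy $\gamma$ on $V_{\rm root}$.

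### 3.1 Proof of Statement 1

We begin with three lemmas. Call $\mathbb R^\Sigma$ *explicit*. Call $W\subseteq\bigotimes_iV_i$ explicit if the $V_i$ are explicit and $W$ is given by a spanning list of pure tensors, whose factors are written in orthonormal bases of the $V_i$. The *size* of $W$ is the total length of this recursive description.

**Lemma 4.** *Let $F$ be a PSD model on an explicit space $W\subseteq\bigotimes_iV_i$. In time polynomial in the size of $W$, one can compute and evaluate an orthonormal basis of $W$, write $F(\cdot\mid y_{<i})$ as a PSD model on $V_i$, and sample from $F$. The projection of $\sqrt F$ onto $W$ can be computed to within $\xi$, with probability $1-\delta'$, in time polynomial in the size, $1/\xi$ and $1/\delta'$.*

*Proof.* Let $c_s=\bigotimes_ic_{s,i}$ be the spanning tensors. Their inner products are products of inner products in the $V_i$, so Gram–Schmidt gives an orthonormal basis. All basis functions are evaluated in one pass up the tree.

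We can write $F=\sum_{s,t}\Gamma_{st}c_sc_t$ with $\Gamma\succeq0$. Then

$$
F(y_{\le i})=\sum_{s,t}\Gamma_{st}\prod_{l\le i}c_{s,l}(y_l)c_{t,l}(y_l)\prod_{l>i}\langle c_{s,l},c_{t,l}\rangle .
$$

For fixed $y_{<i}$, this is a quadratic form in the values $c_{s,i}(y_i)$. It is positive semidefinite by the Schur product theorem, so its normalization is a PSD model on $V_i$. We can therefore sample the blocks in order, with one recursive call for each child.

Finally, the projection of $\sqrt F$ has coordinate vector $\mathbb E_{y\sim F}[\psi(y)/\sqrt{F(y)}]$. The vector inside the expectation has mean squared norm at most $\dim W$. The claim follows by averaging samples and applying Chebyshev's inequality. ∎

The next lemma shows that a likelihood fit retains every distribution that overlaps the data and is represented in $W$, even if most of the data are not represented.

**Lemma 5.** *There is a procedure FIT that, given an explicit space $W\ne\{0\}$, numbers $\gamma,\delta'\in(0,1)$ and samples from any $\nu$, returns a PSD model $F$ on $W$. It runs in time polynomial in the size of $W$, $1/\gamma$ and $1/\delta'$. With probability $1-\delta'$, every distribution $P$ satisfies*

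$$
\min\{\rho(F,P),\rho(F,\nu)\}\ge\rho(\nu,P)^2-3\operatorname{dist}(\sqrt P,W)-\gamma .
$$

*Proof.* **Part 1:** First, we describe the procedure. Let

$$
K=\dim W,\qquad u=\|\psi\|^2/K,\qquad\kappa=\gamma/5,\qquad B=K/\kappa,\qquad s=\kappa/(2B^2).
$$

Every PSD model is at most $Ku$. All expectations below are restricted to $\{u>0\}$, outside which every function in $W$ vanishes.

Start from $F=u$, and maintain $F\ge\kappa u$. In each iteration, use fresh samples to estimate

$$
G=\mathbb E_\nu[\psi\psi^\top/F]
$$

to within $\kappa$ in operator norm. The sampled matrices have Frobenius norm at most $B$, so polynomially many suffice. Symmetric Gaussian elimination decides whether the estimate is at most $(1+4\kappa)I$, and otherwise produces a violating direction.

In the first case, stop. Then

$$
\mathbb E_\nu[\phi^2/F]\le1+\gamma\qquad\text{for all }\phi\in W\text{ with }\|\phi\|\le1. \tag{3}
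$$

In the second case, we have a unit vector $\phi\in W$ with $\mathbb E_\nu[\phi^2/F]>1+3\kappa$. Put $g=(1-\kappa)\phi^2+\kappa u$, and replace $F$ by $(1-s)F+sg$.

**Part 2:** Second, we bound the number of iterations. The variable $X=g/F-1$ satisfies $|X|\le B$ and $\mathbb E_\nu X\ge(1-\kappa)(1+3\kappa)-1\ge\kappa$. An update therefore increases $\mathbb E_\nu\log(F/u)$ by

$$
\mathbb E_\nu\log(1+sX)\ge s\kappa-s^2B^2=s\kappa/2 .
$$

This potential starts at zero and never exceeds $\log K$. Thus, when the estimates are accurate, there are at most $2\log K/(s\kappa)$ updates. We impose this limit in all cases and divide $\delta'$ among the iterations.

**Part 3:** Finally, we derive the guarantee. Let $\phi$ be the projection of $\sqrt P$ onto $W$, let $g=\phi^2$, and let $\xi=\|\sqrt P-\phi\|$. Then $\|\sqrt P-\sqrt g\|\le\xi$. Apply Hölder's inequality, with exponents $4,2,4$, to

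$$
\sqrt{\nu g}=(\nu g/F)^{1/4}(gF)^{1/4}\nu^{1/4}.
$$

By Equation 3, this gives $\rho(\nu,g)^2\le\sqrt{1+\gamma}\,\rho(F,g)\le\rho(F,g)+\gamma$. Exchanging $\nu$ and $g$ gives $\rho(\nu,g)^2\le\rho(F,\nu)+\gamma$. It remains to use $\rho(\nu,g)^2\ge\rho(\nu,P)^2-2\xi$ and $\rho(F,P)\ge\rho(F,g)-\xi$. ∎

**Lemma 6.** *Let $P=\bigotimes_ip_i$, and let $F$ be any distribution with $\rho(F,P)\ge\beta>0$. With probability at least $\beta^2/4$ over $y\sim F$,*

$$
\sum_i\big\|\sqrt{p_i}-\sqrt{F(\cdot\mid y_{<i})}\big\|^2\le2\log(2/\beta).
$$

*Proof.* Put $\rho_i(y)=\rho(p_i,F(\cdot\mid y_{<i}))$. Summing out the blocks from last to first shows that

$$
\sum_{y:\,F(y)P(y)>0}\frac{\sqrt{F(y)P(y)}}{\prod_i\rho_i(y)}\le1 .
$$

Let $A=\{y:F(y)>0,\ \prod_i\rho_i(y)\ge\beta/2\}$. The complement of $A$ contributes at most $\beta/2$ to $\rho(F,P)$. Hence $\beta/2\le\sum_A\sqrt{FP}\le\sqrt{F(A)}$. On $A$, the sum in the statement equals $2\sum_i(1-\rho_i)$, which is at most $-2\sum_i\log\rho_i\le2\log(2/\beta)$. ∎

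**Proof of Statement 1.** Let $P$ minimize $H^2(\nu,P)$ over the compact family $\mathcal F(T,k)$. Note that $\sqrt{2nk\alpha}=\epsilon^2/8$. If $\rho(\nu,P)\le\epsilon^2/8$, the claimed bound exceeds one and there is nothing to prove. Otherwise, fix the pruned model $\bar P$ from Lemma 2.

We allow total failure probability $\delta/3$ for the calls to FIT, and $\delta/3$ for the projections in step (c). Let $\xi_v$ be $\eta$ times the number of internal nodes in the subtree of $v$. Thus $\xi_v\le\gamma$, and at an internal node $\xi_v=\eta+\sum_i\xi_i$, with the sum over its children.

**To prove correctness,** we show by induction up the tree that

$$
\operatorname{dist}\Big(\sqrt{\textstyle\sum_a\omega_a\bar P_{v,a}},\,V_v\Big)\le\xi_v\qquad\text{for every probability vector }\omega. \tag{4}
$$

At a leaf this is immediate. At an internal node, write $\bar P_{v,a}=\bigotimes_ip_{a,i}$, and let $P_a^{(j)}=\bigotimes_{i\le j}p_{a,i}$. By Equation 1 and the induction hypothesis, every mixture of the $p_{a,i}$ over $a$ has its square root within $\xi_i$ of $V_i$.

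We claim, by induction on $j$, that each state $a$ has a center $e\in E_j$ with $\Delta(P_a^{(j)},e)\le R-1$. The case $j=0$ is trivial. Given the claim for $j-1$, each state has a center of discrepancy at most $R$ in $E'_j$. Theorem 7 then gives

$$
\operatorname{dist}\Big(\sqrt{P_a^{(j)}},\,W_d(E'_j)\Big)\le\xi_v\le\gamma .
$$

Because the model is pruned, $P_a^{(j)}$ has affinity at least $\alpha$ with the corresponding marginal of $\nu$. By Lemma 5,

$$
\rho(F_j,P_a^{(j)})\ge\alpha^2-4\gamma=\alpha^2/2 .
$$

Except with probability $e^{-N\alpha^4/16}$, one of the $N$ points therefore satisfies the conclusion of Lemma 6 with $\beta=\alpha^2/2$. Projections are contractions, so for this point

$$
\|\sqrt{p_{a,i}}-\tilde e_i\|\le\xi_i+\big\|\sqrt{p_{a,i}}-\sqrt{F_j(\cdot\mid y_{<i})}\big\|+1/n .
$$

The quantity $1-\langle\sqrt{p_{a,i}},e_i\rangle^2$ is the squared distance from $\sqrt{p_{a,i}}$ to a line that contains $\tilde e_i$. Consequently,

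$$
\Delta(P_a^{(j)},e)\le3\sum_i\xi_i^2+6\log\frac4{\alpha^2}+\frac{3j}{n^2}\le R-1 .
$$

This proves the claim. Applying Theorem 7 to $E_m$ gives Equation 4. There are fewer than $2n$ pairs $(v,j)$, so the draws of the $N$ points add failure probability at most $2nke^{-N\alpha^4/16}\le\delta/3$.

At the root, Equation 4 and Lemmas 5 and 2 yield

$$
\rho(F,\nu)\ge\rho(\nu,\bar P)^2-4\gamma\ge\rho(\nu,P)^2-\epsilon^2/2 .
$$

The result follows from $1-\rho^2\le2(1-\rho)$.

**To bound the running time,** let $K_l$ bound the lengths of the spanning lists used at nodes of height at most $l$. Each list is written directly in the spaces of the children, without reference to earlier fits. By Equation 2, we may take $K_0=b$ and $K_l=N(1+nK_{l-1})^d$. Since $\log N=O(L)$, $d=O(L^{17})$ and $L>2$, we obtain $\log K_h\le L^{O(h)}$. By Lemmas 4 and 5, the total time is polynomial in $K_h$ and $e^L$. ∎

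## 4. Subspaces that preserve mixtures

In this section, we show that centers for the components suffice to approximate the square root of any mixture of them. For a tree of height one, it would be enough to approximate the square root of each component, because PSD models are closed under mixing. This is no longer enough at height two. There the factors of a product are themselves mixtures, and two mixtures can be nearly equal while their components are far apart. We therefore need a representation that depends only on the mixture.

**Theorem 7 (Mixture-preserving subspace).** *There is an absolute constant $C_0$ with the following property. Let $P_a=\bigotimes_{i=1}^mp_{a,i}$, for $a=1,\ldots,k$, be distributions on a product of finite sets. Let $V_i$ be a space of functions on the $i$th set, and let $E$ be a set of centers. Suppose that*

1. *every mixture of $p_{1,i},\ldots,p_{k,i}$ has its square root within $\xi_i$ of $V_i$;*
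2. *for every $a$ there is an $e\in E$ with $\Delta(P_a,e)\le R$.*

*If $\eta\in(0,1)$ and $d\ge C_0(R+\log^{17}(4mk/\eta))$, then every mixture $P=\sum_a\omega_aP_a$ satisfies*

$$
\operatorname{dist}(\sqrt P,W_d(E))\le\eta+\sum_i\xi_i .
$$

The errors $\xi_i$ enter with coefficient one, and $d$ does not depend on the sizes of the sets. These two properties allow the same $\eta$ and $d$ to be used throughout the tree.

The proof uses the Efron–Stein decomposition (O'Donnell, 2014, Chapter 8). A function on a finite product probability space has a unique orthogonal expansion $f=\sum_Sf_S$, where $f_S$ depends only on the coordinates in $S$ and has mean zero in each of them. We write

$$
\operatorname{tail}_D(f)=\sum_{|S|\ge D}\mathbb Ef_S^2 .
$$

This is the least mean squared error in approximating $f$ by a sum of functions of fewer than $D$ coordinates each.

*Proof.* **Part 1:** First, we expand $\sqrt P$ around the components. Discard the components of weight zero. On the support of $P_a$, let $f_a=\sqrt{\omega_aP_a/P}$ be the square root of the posterior probability of $a$. Then

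$$
\sqrt P=\sum_a\sqrt{\omega_a}\,f_a\sqrt{P_a},\qquad f_a=(1+Z)^{-1/2},\qquad Z=\sum_{a'\ne a}\frac{\omega_{a'}P_{a'}}{\omega_aP_a}.
$$

Here $Z$ is a sum of nonnegative product functions, and $\mathbb E_{P_a}Z\le1/\omega_a$.

Let $\Lambda$ be a sufficiently large constant multiple of $\log(4mk/\eta)$. If $\omega_a<e^{-\Lambda}$, the $a$th term has norm at most $e^{-\Lambda/2}$, and we drop it. Otherwise, Theorem 8 below allows us to truncate $f_a$ at degree $d_0=O(\Lambda^{16})$, with error $O(e^{-\Lambda/2})$ in $L^2(P_a)$. Thus $\sqrt P$ is within $\eta/2$ of a sum of at most $k(m+1)^{d_0}$ terms

$$
\phi_{a,S}\otimes\bigotimes_{i\notin S}\sqrt{p_{a,i}},\qquad|S|\le d_0, \tag{5}
$$

where $\phi_{a,S}=\sqrt{\omega_a}\,(f_a)_S\prod_{i\in S}\sqrt{p_{a,i}}$ has norm at most one.

**Part 2:** Second, we move from the components to the centers. Let $e$ be a center for $P_a$, and write $\sqrt{p_{a,i}}=c_ie_i+r_i$ with $r_i\perp e_i$. Then $c_i^2+\|r_i\|^2=1$ and $\sum_i\|r_i\|^2\le R$. Expanding $\bigotimes_{i\notin S}(c_ie_i+r_i)$ gives orthogonal terms. Those with more than $d_1$ factors $r_i$ have total squared norm at most

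$$
2^{-d_1}\prod_{i\notin S}(c_i^2+2\|r_i\|^2)\le2^{-d_1}e^R .
$$

Drop them from each term of Equation 5. For a suitable $d_1=O(R+d_0\log(m+1)+\Lambda)$, the total additional error is at most $\eta/2$. For $C_0$ large enough, $d_0+d_1\le d$. Hence $\sqrt P$ is within $\eta$ of a sum $\phi$ of pure tensors, each of which agrees with a center in all but at most $d$ factors.

**Part 3:** Finally, we bring the exceptional factors into the spaces $V_i$. Let $\Pi_i$ project the $i$th factor onto $V_i$, and let $\Pi=\Pi_1\cdots\Pi_m$. Since $\Pi_ie_i=e_i$, we have $\Pi\phi\in W_d(E)$.

Given all the other blocks $y_{-i}$, the distribution of block $i$ under $P$ is a mixture of the $p_{a,i}$. Therefore

$$
\|\sqrt P-\Pi_i\sqrt P\|^2=\sum_{y_{-i}}P(y_{-i})\operatorname{dist}\big(\sqrt{P(\cdot\mid y_{-i})},V_i\big)^2\le\xi_i^2 .
$$

Telescoping gives $\|\sqrt P-\Pi\sqrt P\|\le\sum_i\xi_i$. Moreover, $\|\Pi\sqrt P-\Pi\phi\|\le\eta$, which completes the proof. ∎

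### 4.1 General theorem for posterior probabilities

It remains to approximate $(1+Z)^{-1/2}$. A single polynomial in $Z$ does not give the required degree, because the relevant values of $Z$ span a range of length $e^{\Omega(\Lambda)}$. We instead estimate $1+Z$ within a constant factor using a few DNF formulas, and apply a polynomial only to the ratio between $1+Z$ and this estimate.

We use two standard facts about the uniform cube $\{-1,1\}^m$. A *$p$-restriction* leaves each coordinate free independently with probability $p$, and fixes the others uniformly at random.

- **Restriction identity** (Linial et al., 1993; O'Donnell, 2014, Section 4.3). If $f'$ is a $p$-restriction of $f$, then $\mathbb E\operatorname{tail}_D(f')=\sum_S\mathbb Ef_S^2\cdot\Pr[\operatorname{Bin}(|S|,p)\ge D]$.
- **Switching lemma** (Håstad, 1986; O'Donnell, 2014, Section 4.4). A $p$-restriction of a DNF of width $w$ has decision tree depth at least $s$ with probability at most $(5pw)^s$.

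**Theorem 8.** *Let $\Lambda\ge2$ and $m,k\le e^\Lambda$. On a product of $m$ finite probability spaces, let $Z$ be a sum of at most $k$ functions of the form $\prod_ir_i(y_i)$ with $r_i\ge0$. If $\mathbb EZ\le e^\Lambda$, then $f=(1+Z)^{-1/2}$ satisfies*

$$
\operatorname{tail}_{d_0}(f)=O(e^{-\Lambda})\qquad\text{for some }d_0=O(\Lambda^{16}).
$$

*The implied constants are absolute.*

*Proof.* We use the parameters

$$
q=\lceil C_1\Lambda\rceil,\qquad r=\lceil C_2\Lambda^3\rceil,\qquad\theta^2=\frac1{24\Lambda r},\qquad w=\Big\lceil\frac{24\Lambda}{\theta^2}\Big\rceil=O(\Lambda^5).
$$

The absolute constants $C_1$ and $C_2$ are chosen, in that order, in Part 5. We apply three random operations to $f$ and bound the expected tail of the result. Since $0\le f\le1$, an exceptional event contributes at most its probability to this expectation.

**Part 1:** First, we pass to the cube. Draw two independent points $y^+$ and $y^-$. For $x\in\{-1,1\}^m$, let $y^x$ take its $i$th coordinate from $y^{x_i}$, and put $f^*(x)=f(y^x)$. The Efron–Stein decomposition gives

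$$
\mathbb E[f(y^x)f(y^{x'})]=\sum_A\mathbb Ef_A^2\cdot\mathbf 1[x_A=x'_A].
$$

Multiplying by $\prod_{i\in S}x_ix'_i$ and averaging over $x,x'$, we find that the Fourier coefficients of $f^*$ satisfy

$$
\mathbb E\,\widehat{f^*}(S)^2=\sum_{A\supseteq S}2^{-|A|}\,\mathbb Ef_A^2 . \tag{6}
$$

By Markov's inequality, $\mathbb E_xZ(y^x)\le e^{2\Lambda}$ except with probability $e^{-\Lambda}$. Fix such a pair $y^\pm$. We can then write

$$
Z(y^x)=\sum_aZ_a(x),\qquad Z_a(x)=c_a\prod_i(1+\mu_{a,i}x_i),
$$

where $|\mu_{a,i}|\le1$ and $0\le c_a\le e^{2\Lambda}$.

**Part 2:** Second, we remove the terms with $\sum_i\mu_{a,i}^2>24\Lambda$. Let $Z_{\rm far}$ be their sum. Removing them changes $f^*$ pointwise by at most $\min\{1,Z_{\rm far}\}$. Since $\mathbb E\sqrt{1+\mu x_i}\le e^{-\mu^2/8}$, the mean squared change is at most

$$
\mathbb E\sqrt{Z_{\rm far}}\le\sum_{a\text{ removed}}\mathbb E\sqrt{Z_a}\le ke^\Lambda e^{-3\Lambda}\le e^{-\Lambda}.
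$$

Random restrictions preserve mean squared distance in expectation. We may therefore assume that $\sum_i\mu_{a,i}^2\le24\Lambda$ for all $a$, at the cost of a constant factor and an additive $O(e^{-\Lambda})$ in the expected tail.

**Part 3:** Third, we weaken the small factors. Call coordinate $i$ *heavy* for $a$ if $|\mu_{a,i}|>\theta$, and *light* otherwise. Each $a$ has at most $w$ heavy coordinates.

Apply a $(1/w)$-restriction. For each $a$, the sum of $\mu_{a,i}^2/\theta^2$ over the free light coordinates is a sum of independent $[0,1]$ variables with total mean at most one. Its exponential has mean at most $e^{e-1}$. By Markov's inequality and a union bound, all these sums are at most $2\Lambda+2\le3\Lambda$, except with probability $e^{-\Lambda}$. Fix such a restriction.

For a light coordinate, $1+\mu x_i=\sqrt{1-\mu^2}\,e^{\lambda x_i}$, where $|\lambda|=|\operatorname{artanh}\mu|\le2|\mu|\le1$. The restricted function thus has the form

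$$
f^\circ=\Big(1+\sum_aJ_ae^{\ell_a}\Big)^{-1/2}.
$$

Here $J_a\ge0$ depends on at most $w$ coordinates. The function $\ell_a$ is a linear form with $|\ell_a|\le m$, whose squared coefficients sum to at most $12\Lambda\theta^2=1/(2r)$. By Hoeffding's inequality, the event

$$
\mathcal A_1=\{x:|\ell_a(x)|\le1\text{ for all }a\}
$$

fails with probability at most $2ke^{-r}$.

Put $\bar J_a=\min\{J_a,e^\Lambda\}$ and $U=1+\sum_a\bar J_ae^{\ell_a}$. On $\mathcal A_1$, either $f^\circ=U^{-1/2}$, or both are at most $e^{(1-\Lambda)/2}$. Hence

$$
|f^\circ-U^{-1/2}|\le e^{(1-\Lambda)/2}\quad\text{on }\mathcal A_1. \tag{7}
$$

**Part 4:** Next, we estimate $U$ within a constant factor. Put $\bar J_0=1$ and $Y=\sum_{a\ge0}\bar J_a$. On $\mathcal A_1$, we have $Y/e\le U\le eY$.

Take independent standard exponential variables $\zeta_{a,s}$, and define

$$
G_s(x)=\max_{a\ge0}\bar J_a(x)/\zeta_{a,s},\qquad s=1,\ldots,r .
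$$

Let $\hat Y(x)$ be the largest power of two in $[1,1+ke^\Lambda]$ that at least half of the $G_s(x)$ reach. If there is none, let $\hat Y(x)=1$.

For fixed $x$, the variables $Y(x)/G_s(x)$ are independent standard exponentials. Each of the events $G_s>8Y$ and $G_s<Y/8$ therefore has probability at most $1/8$. By Hoeffding's inequality, each occurs for fewer than half of the indices $s$, except with total probability $2e^{-r/4}$. In that case $Y/16\le\hat Y\le8Y$. By averaging, we can fix the $\zeta_{a,s}$ so that the event

$$
\mathcal A_2=\{x:Y(x)/16\le\hat Y(x)\le8Y(x)\}
$$

fails with probability at most $2e^{-r/4}$ over $x$.

Each condition $G_s(x)\ge2^j$ is a disjunction of conditions on at most $w$ coordinates, and so is a DNF of width $w$. Thus $\hat Y$ is a function of $O(r\Lambda)=O(\Lambda^4)$ such formulas.

**Part 5:** We now construct the approximation. Obtain $\tilde U$ from $U$ by replacing each exponential with its Taylor polynomial of degree $q$. Then $\tilde U$ is a polynomial of degree at most $w+q$, and

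$$
|\tilde U/U-1|\le e^2/(q+1)!\quad\text{on }\mathcal A_1 .
$$

On $\mathcal A_1\cap\mathcal A_2$, we have $U/\hat Y\in[1/(8e),16e]$. For $C_1$ large, it follows that $\tilde U/\hat Y\in[1/32,64]$ there.

The binomial series gives $t^{-1/2}=\frac18\sum_{j\ge0}b_j(1-t/64)^j$, with $0<b_j\le1$. Its partial sum $B_q$ of degree $q$ has error at most $256(1-2^{-11})^q$ on $[1/32,64]$. Define

$$
g=\hat Y^{-1/2}B_q(\tilde U/\hat Y).
$$

Since $U,\hat Y\ge1$, we can choose $C_1$ so that $|g-U^{-1/2}|\le e^{-\Lambda}$ on $\mathcal A_1\cap\mathcal A_2$.

At every point of the cube, $|\tilde U|\le1+ke^\Lambda(1+m)^q$. Moreover, $|B_q(t)|\le(q+1)(1+|t|)^q$ for all real $t$. Hence $|g|\le e^{C'\Lambda^3}$ everywhere, where $C'$ depends on $C_1$ but not on $C_2$. We may therefore choose $C_2$ so that

$$
(1+e^{C'\Lambda^3})^2\,(2ke^{-r}+2e^{-r/4})\le e^{-\Lambda}.
$$

Together with Equation 7, this gives

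$$
\mathbb E(f^\circ-g)^2=O(e^{-\Lambda}). \tag{8}
$$

**Part 6:** Finally, apply a further $1/(10w)$-restriction. By the switching lemma and a union bound, all the formulas of Part 4 become decision trees of depth $O(\Lambda)$, except with probability $e^{-\Lambda}$. Evaluating them in turn computes $\hat Y$ by a decision tree of depth $O(\Lambda^5)$. At each leaf of this tree, $g$ is a polynomial of degree at most $q(w+q)$. Thus the restriction of $g$ has degree less than an integer $D=O(\Lambda^6)$. By Equation 8, the restriction of $f^\circ$ has expected $\operatorname{tail}_D$ of order $O(e^{-\Lambda})$.

Adding the exceptional events and the error from Part 2, the same bound holds for the result of applying all three operations to $f$. By Equation 6 and the restriction identity, this says that

$$
\sum_A\mathbb Ef_A^2\cdot\Pr[\operatorname{Bin}(|A|,p)\ge D]=O(e^{-\Lambda}),\qquad p=\frac1{20w^2}.
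$$

A binomial variable whose mean is at least the integer $D$ reaches $D$ with probability at least $1/2$. The theorem follows with $d_0=20w^2D=O(\Lambda^{16})$. ∎

## 5. Related work

Learning latent trees in total variation was studied by Cryan et al. (2001), who gave a polynomial-time algorithm for two states. Mossel and Roch (2006) treated larger state spaces under a nonsingularity condition, and proved that the singular case contains parity with noise. Both algorithms also infer a topology, whereas ours is given one. Spectral methods for hidden Markov models similarly depend on rank conditions and small singular values (Hsu et al., 2012). For sum-product networks with a given tree structure, Aden-Ali and Ashtiani (2020) obtained polynomial sample bounds without an efficient algorithm.

The closest published results without rank conditions concern height one. Feldman et al. (2008) learned mixtures of $k$ binary product distributions in time $(n/\epsilon)^{O(k^3)}$. Chen and Moitra (2019) reduced the exponent to $O(k^2)$. Their statistical query lower bound of $n^{\Omega(\sqrt k)}$ applies when $\epsilon\le k^{-c\sqrt k}$, and is consistent with Theorem 3. Our bound is quasi-polynomial jointly in $n$, $k$, $b$ and $1/\epsilon$ at every fixed height, although these algorithms are faster on a star with constant $k$. The counting argument in our lower bound is that of Blum et al. (1994), applied to a recursive encoding of parity.

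Several parts of the algorithm have earlier sources. Bakshi et al. (2025) learn quantum product states by maintaining a cover one site at a time and truncating around a product vector. PSD models were developed by Rudi and Ciliberto (2021), and have recently been used to learn Gaussian mixtures (arXiv:2612.38154). Equation 3 is an approximate form of the classical optimality condition for mixture likelihoods (Lindsay, 1983), and FIT is a greedy method of the kind analyzed by Li and Barron (1999). Lemma 6 adapts the prediction bound of Solomonoff (1978), in the Hellinger form used by Hutter and Muchnik (2007).

Low-degree approximation near rough centers also underlies the algorithms of Gatmiry et al. (2024) and Chen et al. (2024) for Gaussian mixtures. Theorem 8 must allow arbitrary factors, including indicators, since each coordinate stands for a whole subtree. Its proof uses the restriction method of Linial et al. (1993), the two-sample reduction to the cube of Blais et al. (2010), and the estimation of sums by exponential variables of Cohen (1997).

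## 6. Conclusions

This work addressed the learning of latent tree models without conditions on their transition matrices. We showed that on a given tree of height $h$ they can be learned in time $\exp(\log^{O(h)}(nkb/\epsilon))$, and that an exponent linear in $h$ is necessary for statistical query algorithms. The main tool is a construction of small linear spaces that approximate square roots of mixtures and can be passed up the tree with only additive loss.

Several questions remain. Our hypothesis is a PSD model and need not be a latent tree model, and its sample size is also quasi-polynomial. We have not optimized the constant in the exponent, and do not know whether the exponent $h+1$ is attainable. Finally, the proof does not cover an unknown topology, or sum-product networks that split the same set of variables in different ways.
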